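# When Siamese networks learn nothing: a sharp threshold for similarity learning on noisy pair graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Siamese network generalizes in a high-dimensional model with linear branches, a wide output layer, Gaussian-mixture features and the margin contrastive loss. The training pairs form a bounded-degree graph that can be cut into small pieces, and their labels may be corrupted arbitrarily. Generalization has a sharp threshold, given by a convex program on the labeled graph. Below it, every nearly optimal network is blind: it does no better than guessing. For disjoint pairs we compute the threshold in closed form. The double descent peak is then a whole window of blindness, present even without label noise. On the dense graphs of Fonseca and Guidetti, Pair Label Noise (PLN) makes sufficiently overparametrized networks blind for every weight decay. The same amount of Single Label Noise (SLN) gives an explicit test error below chance. On large, fully compared batches this ordering is reversed.

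## 1 Introduction

Much of what is known about overparametrization comes from solvable models. In regression and classification, the Double Descent (DD) of the test error [4] can be computed for linear predictors on random features [7, 12, 16].

Similarity learning differs from these tasks in three ways. Its training examples are pairs, which share images. Its output is an embedding of no prescribed dimension. Its standard loss [11] is not convex in the weights, even when the embedding is linear.

Fonseca and Guidetti [8] studied these differences experimentally in Siamese Neural Networks (SNNs). They observed DD even with clean labels. They also compared noise on image labels (SLN) with noise on pair labels (PLN). The two have the same effect on sparse pair graphs. On dense graphs, overparametrized networks generalize worse under PLN, an effect they named Density-Induced Break of Similarity (DIBS). Their theorem concerns the training error. They left the analysis of generalization open, pointing to the lack of a solvable model for SNNs and to the unknown output dimension.

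We give such a model by letting the output dimension grow. Our results are the following.

- Generalization has a sharp threshold in the signal-to-noise ratio. The graph and its noisy labels enter through one convex program (Theorem 1).
- For sparse pairs the threshold is explicit and equal for PLN and SLN. The network is blind on an interval around the interpolation threshold, and noise widens this interval (Theorem 2).
- For the dense graph of [8], the DIBS generalization gap holds. Large networks are blind under PLN, while under SLN their test error has an explicit limit below $1/2$ (Theorem 3).
- The gap is not monotone in the density. When all pairs in a large batch are labeled, there are signal strengths at which the network learns under PLN and is blind under SLN (Theorem 4).

### 1.1 Related work

Exact asymptotics for Gaussian mixtures are known for convex losses with a fixed number of outputs [7, 9, 15]. Neither condition holds here. The closest work on pair graphs is by Zhang [22], who finds interpolation and separability thresholds for a scalar Bradley–Terry score. For contrastive learning there are error bounds for linear representations [14] and worst-case sample complexities [2]. We know of no earlier sharp generalization threshold for the margin contrastive loss.

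Convexity of metric learning in the Gram matrix goes back to Xing et al. [21]. Our transition is of Baik–Ben Arous–Péché type [3]. Such transitions were found for semidefinite programs on spiked Wigner matrices in [13, 18]. There the dual certificate without signal is essentially a multiple of the identity. Here it is a signed Laplacian determined by the graph and its labels. One boundary in Theorem 2 coincides with the spiked Fisher matrix threshold [20].

The proofs use Gordon's inequality [10, 19] and Bolthausen's conditioning technique [6]. Building a solution from many orthogonal increments follows the idea of [17].

## 2 Dataset construction

**Images.** There are $n$ images and $n_c\ge2$ classes. Put $r=n_c-1$. The class means $\mu_c\in\mathbb R^r$ form a centered regular simplex with $n_c^{-1}\sum_c\mu_c\mu_c^\top=\rho I_r$. We call $\rho>0$ the signal-to-noise ratio. Let the rows of $Y\in\mathbb R^{n\times r}$ be the means of the true classes of the images. The feature matrix is
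$$X=[Y,0]+\Xi\in\mathbb R^{n\times p},\qquad \Xi=[\Xi_0,G],$$
where $\Xi$ has independent $N(0,1)$ entries and $\Xi_0$ has $r$ columns. We let $p/n\to\gamma\in(0,\infty)$, so $\gamma$ measures model size.

**Similarity graph.** The training pairs are the edges of a loopless multigraph, each labeled similar or dissimilar. The graph, its labels and $Y$ are independent of $\Xi$. Degrees are at most a constant $\Delta$, and at least $c_0n$ edges are dissimilar, for a constant $c_0>0$.

A graph sequence is *fragmentable* if deleting $o(n)$ edges leaves components of size $o(n)$. The three scenarios below are fragmentable. In each, images have a *recorded class*, and a pair starts as similar when its recorded classes agree.

- **Scenario 1: sparse connections.** There are $n/2$ disjoint pairs, half of them similar. This is the limit of the sparse scenario of [8].
- **Scenario 2: dense connections.** Images are indexed by $(j,c)$, where $j\in\mathbb Z_N$ and $c$ is the recorded class. Image $(j,c)$ is joined to $(j+1,c)$, and to $(j,c')$ for an independent uniform $c'\ne c$. This is the graph of [8, Theorem 1].
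- **Scenario 3: complete batches.** Recorded classes are independent and uniform. The images are split into batches of fixed size $m$, and all pairs within each batch are used.

**Noise introduction.** Fix $P\in[0,1/2)$.

- **PLN.** Recorded classes are correct, and each pair label is flipped independently with probability $P$.
- **SLN.** Pair labels are kept. Independently for each image, the true class is redrawn uniformly with probability $q$ and otherwise equals the recorded class. As in [8], we match the noise levels by setting $(1-q)^2=1-2P$.

### 2.1 Training setup

Both branches compute $x\mapsto W^\top x$ with $W\in\mathbb R^{p\times k}$. The output dimension $k$ tends to infinity with $n$, arbitrarily slowly. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

For an edge $e=\{i,j\}$, let $b_e\in\mathbb R^n$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. For a matrix $Z$ with $n$ rows, put $d_e(Z)=\|Z^\top b_e\|$. The contrastive loss and the objective with weight decay $\lambda>0$ are
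$$F(Z)=\frac1n\sum_{e\ \rm similar}d_e(Z)^2+\frac1n\sum_{e\ \rm dissimilar}(1-d_e(Z))_+^2,\qquad \mathcal L(W)=F(XW)+\lambda\|W\|^2 .$$
A *trained network* is any $\widehat W$ with $\mathcal L(\widehat W)\le\min\mathcal L+o_P(1)$.

A test pair consists of two fresh images. With probability $1/2$ they share a class, and otherwise they come from two uniformly chosen distinct classes. The network answers "similar" when their embeddings are within distance $\tau$. Write $\mathrm{Err}_\tau(W)$ for its error, which never exceeds $1/2$ (Lemma 1). The total advantage over guessing is
$$\mathrm{Adv}(W)=\int_0^\infty\big(\tfrac12-\mathrm{Err}_\tau(W)\big)\,d\tau .$$

The network is **blind** if $\mathrm{Adv}(\widehat W)\to0$ in probability for every trained network. It **learns** if there is $c>0$ such that every trained network has $\mathrm{Adv}(\widehat W)\ge c$ with high probability (w.h.p.). A blind network has $\mathrm{Err}_\tau\to1/2$ for every $\tau>0$ that stays away from the single value $\sqrt2\|\widehat W\|$ (Lemma 1).

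## 3 Results

**The learning threshold.** Consider the *reference problem*
$$v_n=\min\Big\{F(T)+\lambda\sigma^2:\ \sigma\ge0,\ \ T\in\mathbb R^{n\times n},\ \ T\succeq0,\ \ \|T-\sigma I\|^2\le\gamma n\sigma^2\Big\}. \tag{1}$$
It involves neither the features nor the true classes. It is convex in $(T^2,\sigma^2)$, and its constraint places the Gram matrix $T^2$ in a Bures–Wasserstein ball [5] around $\sigma^2I$.

By Lemma 2, the minimizer is unique, and there is $s>0$ such that
$$R:=T/\sigma=s(s+L)^{-1},\qquad L=\sum_{e\ \rm similar}b_eb_e^\top-\sum_{e\ \rm dissimilar}\Big(\frac1{d_e(T)}-1\Big)_+b_eb_e^\top . \tag{2}$$
For $t\ge s$, put $J_t=L(t+L)^{-1}$, so that $J_s=I-R$. The *susceptibility* of the dataset is
$$\chi=\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\chi_n(\varepsilon),\qquad \chi_n(\varepsilon)=\frac{\lambda_{\max}(-Y^\top J_{s+\varepsilon}Y)}{n\rho}. \tag{3}$$
It does not depend on $\rho$. Since $tJ_t$ increases with $t$, every sequence has a subsequence along which $\chi\in(-\infty,\infty]$ exists. We work along such a subsequence. If $\|R\|_{\rm op}$ is bounded, then
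$$\chi=\lim_n\frac{\lambda_{\max}\big(Y^\top(R-I)Y\big)}{n\rho}. \tag{4}$$

**Theorem 1.** *Fix $\gamma,\lambda,\rho>0$, and a sequence of labeled graphs and true classes as in Section 2. Suppose that the graphs are fragmentable, or that $\|R\|_{\rm op}=o(\sqrt n)$.*

*(a) If $\rho\chi<\gamma$, the network is blind and $\min\mathcal L=v_n+o_P(1)$.*

*(b) If $\rho\chi>\gamma$, the network learns, and $\min\mathcal L\le v_n-c$ w.h.p. for some $c>0$.*

The proof has three steps. First, many small output coordinates that read only noise can reproduce the edge lengths of $T$. Second, $L$ certifies that no use of the noise does better. Third, this certificate survives the addition of the signal when $\rho\chi<\gamma$. When $\rho\chi>\gamma$, one extra coordinate that reads the signal lowers the loss. Full proofs of all results are in the Supplementary Material.

**Double descent without noise.** In Scenario 1, put $\alpha=4\gamma$, the number of features per similar pair. Zero loss is attainable exactly when $p$ exceeds the number of similar pairs. The interpolation threshold is therefore $\alpha=1$.

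**Theorem 2.** *Consider Scenario 1 with two classes, under either PLN or SLN. Define*
$$\psi_P(\alpha)=\begin{cases}(1-2P)\sqrt{\alpha(2-\alpha)}-\alpha,&\alpha\le1,\\[2pt] 2(1-P)\sqrt{\alpha-1}-2P,&\alpha\ge1.\end{cases}$$
*For all sufficiently small $\lambda$, the network learns if $\rho\,\psi_P(\alpha)>\alpha$ and is blind if $\rho\,\psi_P(\alpha)<\alpha$.*

Since $\psi_P(1)\le0$, there is a blind window around $\alpha=1$ at every signal strength. With clean labels and $\rho=2$, the phases are as follows.

| $\alpha$ | $(0,\frac8{13})$ | $(\frac8{13},\,8-4\sqrt3)$ | $(8-4\sqrt3,\,8+4\sqrt3)$ | $(8+4\sqrt3,\infty)$ |
|---|---|---|---|---|
| Network | learns | blind | learns | blind |

The last phase arises because, at fixed $\rho$, additional features are pure noise. It disappears if $\rho$ grows in proportion to $\alpha$.

Label noise widens the window, which for every $\rho$ contains the interval
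$$\Big[\frac{2(1-2P)^2}{1+(1-2P)^2},\ 1+\frac{P^2}{(1-P)^2}\Big].$$
At 10% noise this is approximately $[0.78,1.01]$. Because $\rho$ can be arbitrarily large here, the failure comes from the training objective and not from a lack of information in the data.

**The DIBS generalization gap.** On the dense graph, the two noises lead to different phases.

**Theorem 3.** *Consider Scenario 2 with any number of classes and $\gamma>1$.*

*(a) Under PLN with $P>0$, there is $c=c(P,n_c)>0$ such that the network is blind for every $\lambda>0$ whenever $\rho<c\,\gamma^{1/5}$.*

*(b) Under SLN, for all $\rho,\tau>0$, the error $\mathrm{Err}_\tau(\widehat W)$ converges in probability, as $n\to\infty$ and then $\lambda\downarrow0$, to*
$$\tfrac12\Pr\big(\varsigma\|\xi\|>\tau\big)+\tfrac12\Pr\big(\|a_*u+\varsigma\xi\|\le\tau\big)<\tfrac12 .$$
*Here $\xi\sim N(0,I_r)$, $u$ is any unit vector, and*
$$a_*=\frac{\rho\sqrt{1-2P}}{\gamma+\rho},\qquad \varsigma^2=\frac1{n_c(\gamma-1)}\Big(1-\frac{(1-2P)\rho}{\gamma+\rho}\Big).$$

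The gap thus occurs at every signal strength and every positive noise level, once the model is large enough. Tuning the weight decay does not rescue the PLN network. Part (b) also shows a DD peak for clean labels, since the error tends to $1/2$ as $\gamma\downarrow1$.

To prove (a), we view $R$ as the covariance of a Gaussian Markov field on the pair graph. PLN occasionally severs all chains of similar pairs at the same place. Each such place damps correlations, which bounds $\chi$ uniformly in $\lambda$. Under SLN the chains stay intact, and each recorded class collapses to a vertex of a regular simplex.

**Reversal at high density.** Further density can remove the disadvantage of PLN.

**Theorem 4.** *Consider Scenario 3 with two classes, $\gamma>1$ and $P>0$. Choose $\varrho$ in the nonempty interval*
$$\sqrt{\frac{1-2P+2P^2}{1-2P}}<\varrho<\frac1{1-2P},$$
*and set $\rho=\varrho\gamma/\sqrt{m(\gamma-1)}$. For all large $m$, and then all sufficiently small $\lambda$, the network learns under PLN and is blind under SLN.*

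In a large batch, the independent flips on the edges of an image average out. A wrong image label is repeated on all of them.

## 4 Discussion and conclusions

A wide Siamese network can fit its pairs with many small coordinates that contain only noise. The reference problem gives the cost of doing so, and the susceptibility decides whether the signal offers a cheaper fit. In this model, that mechanism produces three findings of [8]: DD without label noise, the equivalence of PLN and SLN on sparse graphs, and their separation on dense graphs. It also yields a reversal of that separation on complete batches.

**Limitations.** The branches are linear, the features are Gaussian, and we study approximate global minimizers. Theorem 1 covers expander graphs only when $\|R\|_{\rm op}=o(\sqrt n)$, and it does not decide the case $\rho\chi=\gamma$. Within the learning phase, we compute the test error only in Theorem 3(b). The constant and exponent in Theorem 3(a) are not optimized. We do not address the online/offline correspondence of [8].

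**Outlook.** The susceptibility can be computed before any network is trained, so it can be used to compare ways of spending a budget of pair labels. It would also be useful to test whether deep networks show the reversal of Theorem 4.

## A Supplementary Material

**Table of contents**

- A.1 Test error
- A.2 The reference problem
- A.3 Lower bound on the loss
- A.4 Upper bound and proof of Theorem 1
- A.5 Sparse connections
- A.6 Dense connections with PLN
- A.7 Dense connections with SLN
- A.8 Complete batches

Constants $c,C>0$ do not depend on $n$. We write $A$ for the first $r$ rows of $W$, so that $XW=YA+\Xi W$. Since $\mathcal L(0)\le\Delta/2$, trained networks have bounded norm w.h.p. We often use
$$\big|\sqrt{F(Z)}-\sqrt{F(Z')}\big|^2\le\frac1n\sum_e\big(d_e(Z)-d_e(Z')\big)^2\le\frac{2\Delta}n\|Z-Z'\|^2. \tag{5}$$

Convergence in probability can be checked along subsequences, so we may assume that bounded deterministic sequences converge. For random graphs, we apply Theorem 1 conditionally on the graph, its labels and $Y$.

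### A.1 Test error

**Lemma 1.** *Always $\mathrm{Err}_\tau(W)\le1/2$. If $\|W\|$ is bounded, then*
$$c\|A\|^3\le\mathrm{Adv}(W)\le C\|A\|.$$
*If also $A\to0$ and $|\tau^2-2\|W\|^2|$ is bounded away from zero, then $\mathrm{Err}_\tau(W)\to1/2$.*

*Proof.* The distances of same-class and different-class test pairs are distributed as
$$D_0=\sqrt2\|W^\top\xi\|,\qquad D_1=\|A^\top(\mu_c-\mu_{c'})+\sqrt2W^\top\xi\|,\qquad \xi\sim N(0,I_p).$$
Put $f(\tau)=\Pr(D_1>\tau)-\Pr(D_0>\tau)=1-2\,\mathrm{Err}_\tau$. Shifting a centered Gaussian cannot increase the mass of a centered ball [1], so $f\ge0$. Moreover, $\int f=\mathbb ED_1-\mathbb ED_0\le C\|A\|$.

For the lower bound, $\int2\tau f=\mathbb ED_1^2-\mathbb ED_0^2\ge c\|A\|^2$. The range $\tau>M$ contributes at most $\mathbb ED_1^4/M^2\le C/M^2$. Taking $M=C'/\|A\|$ with $C'$ large gives $\int f\ge c\|A\|^3$.

Finally, $f(\tau)\le\Pr(|D_0-\tau|\le C\|A\|)$. Fix $\eta>0$. If $\|W\|_{\rm op}\ge\eta$, condition on all coordinates of $\xi$ except the one along the top singular direction. This shows that the probability tends to zero. If $\|W\|_{\rm op}<\eta$, then $D_0^2$ has mean $2\|W\|^2$ and variance $O(\eta^2)$, so the probability is $O(\eta^2)$. Let $\eta\downarrow0$. ∎

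Thus blindness means $\widehat A\to0$, and learning means that $\|\widehat A\|$ stays bounded below.

### A.2 The reference problem

**Lemma 2.** *Problem (1) has a unique minimizer, with the following properties.*

1. *Equation (2) holds with $s+L\succ0$. Moreover, $\sigma,s\in[c,C]$, $\|L\|_{\rm op}\le C$, and $d_e(T)\ge c$ for all $e$.*
2. *$\|I-R\|^2=\gamma n$ and $\lambda+s\operatorname{tr}(I-R)/n=\gamma s$.*
3. *$F(Z)\ge v_n+\operatorname{tr}(Z^\top LZ)/n$ for every $Z$ with $n$ rows.*
4. *$T$ minimizes $nF(T')+s\|T'-\sigma I\|^2$ over all $n\times n$ matrices $T'$.*

*Proof.* Write $F(Z)=\Phi(ZZ^\top)$. The function $\Phi$ is convex because $x\mapsto(1-\sqrt x)_+^2$ is convex. With $K=T^2$ and $\zeta=\sigma^2$, the constraint reads
$$\mathcal C(K,\zeta):=\frac{\operatorname{tr}K-2\sqrt\zeta\operatorname{tr}K^{1/2}}n+(1-\gamma)\zeta\le0 .$$
The function $\sqrt\zeta\operatorname{tr}K^{1/2}$ is the perspective of the strictly concave function $\operatorname{tr}K^{1/2}$, so $\mathcal C$ is convex. A minimizer exists by compactness. Since $\mathcal C(I,1)=-\gamma<0$, there is a multiplier $s\ge0$ such that each minimizer also minimizes $\Phi+\lambda\zeta+s\mathcal C$ and satisfies $s\mathcal C=0$.

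There are at least $c_0n$ dissimilar edges, so taking $T=\sigma I$ with a small constant $\sigma$ gives $v_n\le F(0)-c$. Every feasible pair has $\|T\|\le(1+\sqrt\gamma)\sigma\sqrt n$, and hence $F(T)\ge F(0)-C\sigma$. It follows that $\sigma\ge c$ at a minimizer. Also $\lambda\sigma^2\le F(0)$.

If $s$ were zero, minimizing the Lagrangian would force $\zeta=0$. Thus $s>0$ and the constraint is active. Evaluating the Lagrangian at $(I,1)$ gives $s\le C$.

The midpoint of two minimizers also has an active constraint. By strict concavity, they therefore have the same $R$. They have the same $\sigma$ because $\sigma\mapsto F(\sigma R)+\lambda\sigma^2$ is strictly convex.

Suppose $Kx=0$ for a unit vector $x$. Adding $\eta xx^\top$ raises $\operatorname{tr}K^{1/2}$ by $\sqrt\eta$, and raises the other terms by at most $O(\eta)$. This lowers the Lagrangian, so $K\succ0$.

Stationarity in $K$ now gives $L+s(I-R^{-1})=0$, which is (2). Stationarity in $\zeta$ completes property 2, and this implies $s\ge\lambda/(\gamma+\sqrt\gamma)$. Since $-s\prec L\preceq2\Delta$, we get $R\succeq s/(s+2\Delta)$. This proves property 1.

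Using $LR=s(I-R)$ and property 2,
$$\operatorname{tr}(LK)=\sigma^2s\big(\operatorname{tr}(I-R)-\|I-R\|^2\big)=-n\lambda\sigma^2 .$$
The tangent inequality for $\Phi$ at $K$ is then property 3. Property 4 follows from the Lagrangian, because replacing $T'$ by $(T'T'^\top)^{1/2}$ preserves $F$ and the norm and does not decrease the trace. ∎

Define $\Lambda(t)=\lambda+t\operatorname{tr}J_t/n-\gamma t$. Then $\Lambda(s)=0$ and $\Lambda'(t)=\|J_t\|^2/n-\gamma$. For $t=s+\varepsilon$, comparing the eigenvalues of $J_t$ and $J_s$ gives
$$\|J_t\|_{\rm op}\le\frac C\varepsilon,\qquad \frac{\|J_t\|^2}n\le\gamma\Big(\frac{s+2\Delta}{t+2\Delta}\Big)^2,\qquad -\gamma\varepsilon\le\Lambda(t)\le0. \tag{6}$$

### A.3 Lower bound on the loss

We use Gordon's inequality in the following form [10, 19]. Let $w\in\mathbb R^p$ depend continuously on a minimization variable, and let $u\in\mathbb R^n$ be the maximization variable. Both variables range over compact sets, and $\Psi$ is a continuous function of them. For independent standard Gaussian vectors $h,g$ and every real $x$,
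$$\Pr\big(\min\max\{u^\top\Xi w+\Psi\}<x\big)\le2\Pr\big(\min\max\{\|w\|h^\top u+\|u\|g^\top w+\Psi\}\le x\big).$$

**Lemma 3.** *Fix $\varepsilon>0$ and put $t=s+\varepsilon$. Uniformly over $W$ with any number of columns,*
$$\mathcal L(W)\ge v_n+t\big(\gamma-\rho\chi_n(\varepsilon)\big)\|A\|^2-\big(\gamma\varepsilon+o_P(1)\big)\|W\|^2 .$$
*The same bound holds with $X$ replaced by $\Xi$ and $\chi_n$ by zero.*

*Proof.* Let $a$ denote the first $r$ coordinates of $w$, and put $S=t(\gamma I+Y^\top J_tY/n)$. Apply Lemma 2(3) and sum over the columns of $W$. By (6), it suffices to show that, uniformly over unit vectors $w$,
$$\frac1n(Xw)^\top L(Xw)+\lambda-a^\top Sa\ge\Lambda(t)-o_P(1). \tag{7}$$

Choose $C_1$ such that $\|X\|_{\rm op}\le C_1\sqrt n$ w.h.p. In Gordon's inequality, minimize over $\|w\|=1$ and $\|z\|\le C_1\sqrt n$, and maximize over $\|u\|\le C_2\sqrt n$. Take
$$\Psi=z^\top Lz+n\lambda-na^\top Sa+u^\top(Ya-z).$$
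The choice $z=Xw$ shows that, w.h.p., the first min–max is at most $n$ times the minimum of the left side of (7).

For the second min–max, put $\bar z=Ya+h$ and $\nu=(-g^\top w)_+$. If $C_2$ is a large constant, then w.h.p. the maximum of the terms containing $u$ is
$$C_2\sqrt n\,\big(\|z-\bar z\|+g^\top w\big)_+\ \ge\ t\big(\|z-\bar z\|^2-\nu^2\big).$$
Since $t+L\succ0$, completing the square gives
$$z^\top Lz+t\|z-\bar z\|^2\ge t\,\bar z^\top J_t\bar z .$$
The first $r$ coordinates of $g$ are $O_P(1)$, and $\|J_t\|_{\rm op}$ is bounded. Hence, uniformly in $w$,
$$\frac{\nu^2}n\le\gamma(1-\|a\|^2)+o_P(1),\qquad \frac{\bar z^\top J_t\bar z}n=\frac{a^\top Y^\top J_tYa+\operatorname{tr}J_t}n+o_P(1).$$
The terms containing $a$ cancel, so the second min–max is at least $n\Lambda(t)-o_P(n)$. This proves (7). The same proof applies with $Y=0$. ∎

### A.4 Upper bound and proof of Theorem 1

The next lemma finds weights that move the embeddings in prescribed directions.

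**Lemma 4.** *Let $f_1,\dots,f_M\in\mathbb R^n$, with $M$ fixed, where $f_j$ is a function of $h_1,\dots,h_{j-1}$ and of data independent of $G$. Suppose that, for independent standard Gaussian vectors $h_j$ independent of those data,*
$$f_i^\top f_j/n\to\beta_j\mathbf 1_{i=j}\quad\text{in probability},\qquad 0\le\beta_j\le\gamma .$$
*Then, on an enlarged probability space, there are such vectors $h_j$ and orthonormal vectors $w_j\in\mathbb R^{p-r}$ with*
$$\|Gw_j-h_j-f_j\|=o_P(\sqrt n).$$

*Proof.* We reveal $G$ through products $G^\top u_i$ and $Gw_i$. Conditionally on the products revealed so far, the compression of $G$ to the orthogonal complements of the $u_i$ and the $w_i$ is standard Gaussian.

Suppose $\beta_j>0$. Obtain $u_j$ by orthonormalizing $f_j$ against the earlier $u_i$. Then $f_j=\sqrt{\beta_jn}\,u_j+o_P(\sqrt n)$. Reveal $G^\top u_j$, and let $g_j$ be its component orthogonal to the earlier $w_i$. This is a fresh standard Gaussian vector in that subspace. Set
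$$w_j=\sqrt{\beta_j/\gamma}\;\frac{g_j}{\|g_j\|}+\sqrt{1-\beta_j/\gamma}\;w_j',$$
where $w_j'$ is a unit vector orthogonal to the earlier $w_i$ and to all $g_i$ revealed so far. If $\beta_j=0$, omit $u_j$ and $g_j$ and take $w_j=w_j'$.

For $i<j$ we have $u_i^\top Gw_j=g_i^\top w_j=O_P(1)$. When $u_j$ is present, $u_j^\top Gw_j=\sqrt{\beta_jn}+o_P(\sqrt n)$.

Now reveal $Gw_j$. Its component orthogonal to the $u_i$ is a fresh standard Gaussian vector in that subspace. Define $h_j$ by adding to this component an independent standard Gaussian vector in the span of the $u_i$. The added vector has norm $O_P(1)$, which proves the claim. ∎

To apply Lemma 4, we must remove any very large eigenvalues of $R$.

**Lemma 5.** *Under the hypothesis of Theorem 1, there is $R'\succeq0$ with $\|R'-I\|^2\le\gamma n$ and $\|R'\|_{\rm op}=o(\sqrt n)$ such that, uniformly over appended columns $U$,*
$$F([\sigma R',U])\le F([T,U])+o(1).$$

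*Proof.* If $\|R\|_{\rm op}=o(\sqrt n)$, take $R'=R$. Otherwise, delete a set $E_0$ of $o(n)$ edges to leave components of size at most $n_1=o(n)$. Choose $B\to\infty$ with $B^2(|E_0|+n_1)=o(n)$.

Project each row of $T$ onto the centered ball of radius $B$, obtaining $T_1$. This moves $O(n/B^2)$ rows and increases no edge length. It does not increase $\|T-\sigma I\|$, since the rows of $\sigma I$ lie in the ball.

Let $K'$ be the block-diagonal part of $T_1T_1^\top$ with respect to the components, and put $\sigma R'=K'^{1/2}$. Then $\|\sigma R'\|=\|T_1\|$. The trace of each block of $K'^{1/2}$ is the nuclear norm of the corresponding rows of $T_1$. Hence $\operatorname{tr}(\sigma R')\ge\operatorname{tr}T_1$, and so $\|R'-I\|^2\le\gamma n$. Also $\|K'\|_{\rm op}\le n_1B^2=o(n)$.

The loss of a similar edge can increase only if the edge lies in $E_0$, and then by at most $4B^2$. The loss of a dissimilar edge can increase only if the edge lies in $E_0$ or meets a moved row, and then by at most $1$. The total increase is $o(n)$. ∎

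**Proof of Theorem 1(a).** Fix integers $k_0$ and $M$. Apply Lemma 4 to $k_0$ consecutive runs of length $M$. Within each run, take
$$f_1=0,\qquad f_{j+1}=(R'-I)h_j .$$
The inner products concentrate as required, because $\|(R'-I)^2\|^2=o(n^2)$. The unit vector $w=M^{-1/2}\sum_jw_j$ of a run satisfies
$$Gw=R'\Big(M^{-1/2}\sum_jh_j\Big)-M^{-1/2}(R'-I)h_M+o_P(\sqrt n).$$

Let $W_0$ have the $k_0$ columns $\sigma k_0^{-1/2}(0,w)$. Then $\|W_0\|=\sigma$, and w.h.p.
$$\big\|XW_0-\sigma R'H/\sqrt{k_0}\big\|\le C\sqrt{n/M},$$
where $H$ is a standard Gaussian $n\times k_0$ matrix.

Each edge length of $\sigma R'H/\sqrt{k_0}$ is distributed as $d_e(\sigma R')$ times the norm of an $N(0,I_{k_0}/k_0)$ vector. The expected sum of squared changes in edge length is therefore $O(n/k_0)$. By (5) and Lemma 5, uniformly over $\|U\|\le C\sqrt n$,
$$F([XW_0,U])\le F([T,U])+O(M^{-1/2})+O_P(k_0^{-1/2})+o_P(1). \tag{8}$$

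Take $U=0$ and let $M,k_0$ be arbitrarily large. This gives $\min\mathcal L\le v_n+o_P(1)$. If $\rho\chi<\gamma$, Lemma 3 with $\varepsilon\downarrow0$ gives $\mathcal L(\widehat W)\ge v_n+c\|\widehat A\|^2-o_P(1)$. Hence $\widehat A\to0$ and $\min\mathcal L=v_n+o_P(1)$. ∎

**Proof of Theorem 1(b).** Choose $\varepsilon,\delta>0$ with $\rho\chi_n(\varepsilon)\ge\gamma+\delta$ for large $n$. Put $t=s+\varepsilon$ and $J=J_t$. There is a unit vector $a$ with
$$a^\top Y^\top JYa/n\le-\gamma-\delta. \tag{9}$$

*Step 1: a column that reads the signal.* Put $\bar z_0=(Y+\Xi_0)a$, and let
$$\beta'=\lim\|J\bar z_0\|^2/n,\qquad \beta=\lim\|J\|^2/n .$$
By (9), $\beta'>0$. By (6), $\beta\le\gamma-c$. Set $c_j=(\beta'/\gamma)^{1/2}(\beta/\gamma)^{(j-1)/2}$. Add one more run to the construction above, with
$$f_1=-J\bar z_0/c_1,\qquad f_{j+1}=-(c_j/c_{j+1})Jh_j .$$
If $\beta=0$, keep only its first step. These vectors have squared norms $\gamma n+o_P(n)$. They are asymptotically orthogonal to each other and to those of the earlier runs, so Lemma 4 applies.

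Let $w=(a,\sum_jc_jw_j)$, $\omega^2=\sum_jc_j^2$ and $\bar z=\bar z_0+\sum_jc_jh_j$. Then $\|w\|^2=1+\omega^2$, and
$$\|Xw-z\|\le(Cc_M+o_P(1))\sqrt n,\qquad z:=(I-J)\bar z .$$
As $M\to\infty$, we have $c_M\to0$ and $\omega^2\to\beta'/(\gamma-\beta)$. Consequently $\|J\bar z\|^2/n\to\beta'+\beta\omega^2=\gamma\omega^2$.

Since $L(I-J)=tJ$, we have $z^\top Lz=t\,\bar z^\top(J-J^2)\bar z$. Up to terms that vanish as $n\to\infty$ and then $M\to\infty$,
$$\frac{z^\top Lz}n+\lambda\|w\|^2=t\Big(\gamma+\frac{a^\top Y^\top JYa}n\Big)+(1+\omega^2)\Lambda(t)\le-t\delta. \tag{10}$$

*Step 2: this column lowers the loss.* All $d_e(T)$ are at least $c$. On $[c^2,\infty)$, the loss of an edge as a function of its squared length has a bounded, Lipschitz derivative. With $x_e=(b_e^\top z)^2$ and $\vartheta\in(0,1)$, this gives
$$F([T,\sqrt\vartheta z])\le F(T)+\frac\vartheta nz^\top Lz+\frac Cn\sum_e\min(\vartheta^2x_e^2,\vartheta x_e). \tag{11}$$

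The spectrum of $t+L$ lies in $[\varepsilon,C]$. Hence $I-J=t(t+L)^{-1}$ can be approximated in operator norm by polynomials in $L$, with degree and coefficients bounded independently of $n$. These polynomials are bounded on $\ell^4$, since $L$ has bounded entries and at most $\Delta+1$ nonzero entries per row. Also $\|\bar z\|_4^4\le Cn$ w.h.p.

For every $\eta>0$ we can therefore write $z=z'+z''$, where w.h.p. $\|z'\|_4^4\le C_\eta n$ and $\|z''\|^2\le\eta n$. The last term of (11) is then at most $C_\eta\vartheta^2+C\eta\vartheta$, with constants independent of $M$.

Choose $\eta$ small, then $\vartheta$ small, then $M$ and $k_0$ large. Applying (5), (8), (10) and (11) to $[W_0,\sqrt\vartheta w]$ gives $\min\mathcal L\le v_n-c$ w.h.p.

*Step 3: the improvement requires the signal.* We have $\|XW-\Xi W\|\le C\sqrt n\|A\|$. By (5) and the last assertion of Lemma 3,
$$\mathcal L(\widehat W)\ge v_n-C\|\widehat A\|-o_P(1).$$
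Hence $\|\widehat A\|\ge c$ w.h.p. ∎

### A.5 Sparse connections

**Proof of Theorem 2.** By (2), $R$ has one block per pair and fixes the indicator vector of that pair. By uniqueness, its eigenvalue on $b_e$ takes one value $R_+$ on similar edges and one value $R_-$ on dissimilar edges.

Each label occurs on $n/4+o(n)$ edges. So $R_\pm$ are bounded, and (1) converges to
$$\min\Big\{\tfrac14\big[2\sigma^2R_+^2+(1-\sqrt2\sigma R_-)_+^2\big]+\lambda\sigma^2:\ (R_+-1)^2+(R_--1)^2\le\alpha\Big\}$$
over nonnegative $\sigma,R_+,R_-$.

Under either noise, a fraction $P$ of the similar edges and a fraction $1-P$ of the dissimilar edges join different true classes. Equation (4) gives
$$4\chi=2P(R_+-1)+2(1-P)(R_--1). \tag{12}$$

Let $\lambda\downarrow0$. If $\alpha\ge1$, zero loss is feasible. The minimizers converge to the zero-loss point with the smallest $\sigma$, which has $R_+=0$ and $R_-=1+\sqrt{\alpha-1}$.

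If $\alpha<1$, then $R_+\ge1-\sqrt\alpha$, so $\sigma$ stays bounded. At $\lambda=0$, minimizing the bracket over $\sigma$ gives $R_+^2/(R_+^2+R_-^2)$. Its minimum over the disc is attained where the steeper tangent from the origin touches the circle:
$$R_\pm=\tfrac12\big(2-\alpha\mp\sqrt{\alpha(2-\alpha)}\big).$$

In both cases (12) tends to $\psi_P(\alpha)$. Since $\alpha=4\gamma$, Theorem 1 gives the result. ∎

### A.6 Dense connections with PLN

**Proof of Theorem 3(a).** In this section constants depend only on $P$ and $n_c$. We show that w.h.p.
$$\sum_{i,j}|R_{ij}|\le C\gamma^{4/5}n. \tag{13}$$
This suffices. Indeed, $-J_{s+\varepsilon}\preceq(1+\varepsilon/s)R$, and the rows of $Y$ have squared norm $r\rho$. So (13) gives $\chi\le C\gamma^{4/5}$, and Theorem 1(a) applies when $\rho<c\gamma^{1/5}$.

*Walls.* Call the $n_c$ images with the same index a *column*. Fix an image $i$, and let $U_t$ be the union of the columns at cyclic distance $t$ from its column. For $t\ge1$, the set $U_t$ separates $U_{<t}$ from $U_{>t}$.

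Call $U_t$ a *wall* if every edge meeting it is labeled dissimilar. This has probability at least $\pi:=P^{4n_c}(1-P)^{2n_c}$, and these events are independent over odd $t$.

Call a pair $(i,j)$ with $j\in U_t$ *bad* if fewer than $\pi t/4$ of $U_1,\dots,U_{t-1}$ are walls. By the Chernoff bound this has probability at most $Ce^{-ct}$. So w.h.p. no pair with $t>\log^2n$ is bad.

The number of bad pairs with $t\le\log^2n$ has mean $O(n)$. Its variance is $O(n\log^Cn)$, because each indicator depends on $O(\log^2n)$ consecutive columns. Hence w.h.p. there are at most $Cn$ bad pairs.

*Walls damp correlations.* Let $\phi\sim N(0,R)$. Its precision matrix $I+L/s$ is supported on the graph and the diagonal, so $\phi$ is a Markov field. For $t\ge1$, it follows that
$$\mathbb E[\phi_i\mid\phi_{U_{\ge t}}]=x_t^\top\phi_{U_t}$$
for some vector $x_t$. Let $V_t$ be the variance of this conditional expectation, and put $S_t=\sum_{j\in U_t}R_{jj}$. Then $V_t$ is nonincreasing, and
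$$V_t\le R_{ii},\qquad V_t\le S_t\|x_t\|^2,\qquad |R_{ij}|\le\sqrt{V_tR_{jj}}\quad(j\in U_t).$$

If $U_t$ is a wall, the principal submatrix of $L$ on $U_t$ is negative semidefinite by (2). The conditional covariance of $\phi_{U_t}$ given all other coordinates is therefore at least $I$. Conditioning on fewer coordinates only increases it, so
$$V_t-V_{t+1}=\operatorname{Var}\big(x_t^\top\phi_{U_t}\mid\phi_{U_{>t}}\big)\ge\|x_t\|^2\ge V_t/S_t. \tag{14}$$

*Summation.* Put $M_i=1+\max_t(t+1)^{-1}\sum_{l\le t}S_l$. Lemma 2 gives $\|R\|^2\le4\gamma n$. Apply the $\ell^2$ Hardy–Littlewood maximal inequality on $\mathbb Z_N$ to the column sums of $R_{jj}$. This gives
$$\sum_iM_i^2\le C\Big(n+\sum_jR_{jj}^2\Big)\le C\gamma n .$$

Suppose that $j\in U_t$ with $t\ge1$ and that $(i,j)$ is not bad. By Cauchy–Schwarz, the sum of $1/S_l$ over the walls with $l<t$ is at least $(\pi t/4)^2/(tM_i)$. Iterating (14) gives
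$$|R_{ij}|\le(t+1)M_i\,e^{-ct/M_i}.$$
The sum of these bounds over $t>M_i^{6/5}$ is at most $CM_i^3e^{-cM_i^{1/5}}\le C$. Such pairs therefore contribute $O(n)$ to (13).

Every other pair is bad or has $t\le M_i^{6/5}$. The number of these pairs is at most
$$Cn+C\sum_iM_i^{6/5}\le C\gamma^{3/5}n .$$
By Cauchy–Schwarz they contribute at most $(C\gamma^{3/5}n)^{1/2}\|R\|\le C\gamma^{4/5}n$. ∎

### A.7 Dense connections with SLN

**Proof of Theorem 3(b).** Let the rows of $\widetilde Y$ be the means of the recorded classes. Then $\widetilde Y^\top\widetilde Y=n\rho I$ and $\mathbb EY=(1-q)\widetilde Y$. Put
$$Y_1=Y+\Xi_0,\qquad \kappa=\frac{(1-2P)\rho}{\gamma+\rho}\in(0,1).$$

Divide the columns of the graph into windows of length $\ell$, enlarging the last one if necessary. Let $\Pi$ be the projection onto vectors that are constant on each recorded class within each window. Let $\Pi_0$ be the projection onto the column space of $\widetilde Y$. We write $o_*(1)$ for terms that vanish in probability as $n\to\infty$, then $\lambda\downarrow0$, then $\ell\to\infty$. Constants here do not depend on $\lambda$ or $\ell$.

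*The norm needed to produce an embedding.* The least-norm solution of $XW=Z$ is $W(Z)=X^\top(XX^\top)^{-1}Z$. Since $\gamma>1$, w.h.p. $\|W(Z)\|\le C\|Z\|/\sqrt n$ for all $Z$.

Let $\Gamma=(GG^\top)^{-1}$. The subspace spanned by the ranges of $\Pi$ and $Y_1$ is independent of $G$ and has dimension $d=O(n/\ell)$. The inverse of the compression of $\Gamma$ to this subspace is a Schur complement of $GG^\top$. It is therefore a $d\times d$ Wishart matrix with $p-r-n+d$ degrees of freedom. So w.h.p. the compression of $n\Gamma$ equals $I/(\gamma-1)+O(\ell^{-1/2})$ in operator norm.

The rows of $Y_1-(1-q)\widetilde Y$ are independent and centered. Hence w.h.p.
$$\|\Pi Y_1-(1-q)\widetilde Y\|^2\le Cn/\ell .$$
Also $Y_1^\top Y_1/n\to(1+\rho)I$.

Apply the Woodbury identity to $XX^\top=GG^\top+Y_1Y_1^\top$. The first $r$ rows of $W(Z)$ are $A(Z)=(I+Y_1^\top\Gamma Y_1)^{-1}Y_1^\top\Gamma Z$. Uniformly over $Z=\Pi Z$ with $\|Z\|^2\le Cn$, we obtain
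$$A(Z)=\frac{(1-q)\widetilde Y^\top Z}{n(\gamma+\rho)}+o_*(1),\qquad W(Z)^\top W(Z)=\frac{Z^\top(I-\kappa\Pi_0)Z}{n(\gamma-1)}+o_*(1). \tag{15}$$
The second error is small in nuclear norm.

*A candidate.* The embedding $Z_*=\widetilde Y/\sqrt{2n_c\rho}$ places the recorded classes at the vertices of a simplex with unit sides. It has zero loss. By (15), $W_*=W(Z_*)$ satisfies
$$2W_*^\top W_*\to\varsigma^2I_r,\qquad \|A(Z_*)^\top(\mu_c-\mu_{c'})\|\to a_*\quad(c\ne c').$$
Its test error therefore has the stated limit. That limit is below $1/2$, because a nonzero shift strictly reduces the standard Gaussian mass of a centered ball.

*Every trained network is close to the candidate.* Put $Z=X\widehat W$. Comparison with $W_*$ gives
$$F(Z)\le C\lambda+o_P(1),\qquad \|\widehat W\|^2\le\|W_*\|^2+o_P(1). \tag{16}$$
The Poincaré inequality on a path gives $\|Z-\Pi Z\|^2\le C\ell^2nF(Z)$. Thus $Z_1=\Pi Z$ satisfies $\|Z-Z_1\|^2/n=o_*(1)$ and $F(Z_1)=o_*(1)$. By (15) and (16),
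$$(1-\kappa)\frac{\|Z_1\|^2}n+\kappa\frac{\|Z_1-\Pi_0Z_1\|^2}n\le(1-\kappa)\frac r{2n_c}+o_*(1). \tag{17}$$

Within a window, $Z_1$ takes $n_c$ values $z_c$. In all but an $o_*(1)$ fraction of the windows, each pair of recorded classes is joined by at least $\ell/n_c$ dissimilar edges. Since $F(Z_1)=o_*(1)$, the average of $\|z_c-z_{c'}\|^2$ over windows is at least $1-o_*(1)$ for all $c\ne c'$. The inequality
$$\frac1{n_c}\sum_c\|z_c\|^2\ge\frac1{n_c^2}\sum_{c<c'}\|z_c-z_{c'}\|^2 \tag{18}$$
then gives $\|Z_1\|^2/n\ge r/(2n_c)-o_*(1)$.

By (17), $\|Z_1-\Pi_0Z_1\|^2/n=o_*(1)$. The embedding $\Pi_0Z_1$ consists of $n_c$ centered points. It has loss $o_*(1)$, so their distances are at least $1-o_*(1)$. By (17) and (18), all these distances equal $1+o_*(1)$.

Hence $\|Z-Z_*O\|^2/n=o_*(1)$ for some $r\times k$ matrix $O$ with orthonormal rows, and so $\|W(Z)-W_*O\|=o_*(1)$. By (16),
$$\|\widehat W-W(Z)\|^2=\|\widehat W\|^2-\|W(Z)\|^2=o_*(1).$$
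Thus $\|\widehat W-W_*O\|=o_*(1)$. The limiting test distances have continuous distributions, so the test errors converge. ∎

### A.8 Complete batches

**Proof of Theorem 4.** By (2) and uniqueness, the reference solution has one block per batch, and the block depends only on the labels in that batch. In this proof $T$ denotes one $m\times m$ block, and $y\in\{\pm1\}^m$ its true classes. Expectations are over a random batch.

*Reduction to loss minimizers.* Every labeled batch has a minimizer $T^\circ$ of its unnormalized loss with $\|T^\circ\|\le m^C$. Indeed, at loss at most $m^2$, each component of the similar edges has diameter at most $m^2$. The components can be translated to be at least $1$ apart within a ball of polynomial radius, without increasing the loss. Compactness then gives a minimizer.

Lemma 2(4) gives $\|T-\sigma I\|\le\|T^\circ-\sigma I\|$, and hence
$$\|T-\sigma I\|\le m^C+\sigma\sqrt m. \tag{19}$$
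So $\|R\|_{\rm op}$ is bounded in $n$, and (4) applies.

In the limit $n\to\infty$, the constraint becomes $\mathbb E\|T-\sigma I\|^2=\gamma m\sigma^2$. Since $\gamma>1$, this and (19) bound $\sigma$ independently of $\lambda$. Lemma 2(2) gives $s\le\lambda/(\gamma-1)$. By Lemma 2(4), at every limit point as $n\to\infty$ and then $\lambda\downarrow0$, each block minimizes the loss of its batch. These blocks are not all zero, so $\sigma>0$. It suffices to bound $\chi$ at such limit points.

Since $L\mathbf 1=0$ on each batch, $T=T_0+\sigma\mathbf 1\mathbf 1^\top/m$ with $T_0\succeq0$ and $T_0\mathbf 1=0$. The constraint and (4) become
$$\mathbb E\|T_0\|^2-2\sigma\,\mathbb E\operatorname{tr}T_0=\big((\gamma-1)m+1\big)\sigma^2,\qquad \chi=\frac{\mathbb E\,y^\top T_0y}{m\sigma}+\frac1m-1. \tag{20}$$
From here on, $o(\cdot)$ refers to $m\to\infty$.

*SLN.* The minimal loss is zero, so images with the same recorded class coincide. Therefore $T_0=\|T_0\|uu^\top$, where $u$ is the centered and normalized vector of recorded classes. If only one class is recorded, take $u=0$.

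Put $x^2=\mathbb E\|T_0\|^2/(m\sigma^2)$. Since $\operatorname{tr}T_0=\|T_0\|$, equation (20) gives
$$x^2\le\gamma-1+\frac1m+\frac{2x}{\sqrt m}.$$
Also $(u^\top y)^2/m$ is at most $1$ and tends to $1-2P$ in probability. By Cauchy–Schwarz,
$$\chi\le\big(1-2P+o(1)\big)\sqrt{m(\gamma-1)}. \tag{21}$$

*PLN.* Let $S$ be the adjacency matrix of the similar edges, and put $\bar S=\mathbb E[S\mid y]$. The off-diagonal entries of $\bar S$ are $1-P$ within a class and $P$ across classes.

Call the batch *good* if $|\mathbf 1^\top y|$, $\|S-\bar S\|_{\rm op}$ and $\|(S-\bar S)\mathbf 1\|_\infty$ are all at most $m^{3/4}$. By Hoeffding's inequality and a net argument, this fails with probability at most $Ce^{-c\sqrt m}$.

Consider a good batch, and let $z_i$ be the rows of $T_0$. The Laplacian of $S$ is at least $Pm-2m^{3/4}$ on $\mathbf 1^\perp$, and the loss is at most $m^2$. Thus $\sum_i\|z_i\|^2\le Cm$.

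Each image has at least $cm$ similar neighbors, so the mean of their embeddings has bounded norm. The dissimilar terms are $2m$-Lipschitz in $z_i$. Optimality in $z_i$ therefore places it within bounded distance of that mean. Hence $\max_i\|z_i\|\le C$.

Replacing $S$ by $\bar S$ changes the loss by
$$\sum_{i<j}(\bar S-S)_{ij}\,f(d_{ij}^2),\qquad f(x)=x-(1-\sqrt x)_+^2 .$$
This is $o(m^2)$, uniformly over configurations of bounded vectors. To see this, approximate $f$ uniformly by a polynomial. We have
$$d_{ij}^2=\big\langle(\|z_i\|^2,1,-2z_i),\,(1,\|z_j\|^2,z_j)\big\rangle .$$
Taking tensor powers shows that each fixed entrywise power of $(d_{ij}^2)$ has nuclear norm $O(m)$. Its inner product with $S-\bar S$ is therefore $O(m^{7/4})$.

The averaged loss of a pair is $\bar S_{ij}d^2+(1-\bar S_{ij})(1-d)_+^2$. It is minimized at $d^*_{ij}=1-\bar S_{ij}$ and exceeds its minimum by at least $P(d-d^*_{ij})^2$. All the distances $d^*_{ij}$ are realized together by the Gram matrix
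$$\tfrac14(1-2P)\,yy^\top+\tfrac12P^2I .$$
Consequently $\sum_{i<j}(d_{ij}-d^*_{ij})^2=o(m^2)$. Passing from distances to the centered Gram matrix gives
$$\big\|T_0^2-\tfrac14(1-2P)yy^\top\big\|=o(m),\qquad \|T_0\|^2=\frac1m\sum_{i<j}d_{ij}^2=\tfrac14(1-2P+2P^2)\,m+o(m).$$
For positive semidefinite matrices, $\|B^{1/2}-B'^{1/2}\|_{\rm op}\le\|B-B'\|_{\rm op}^{1/2}$. Hence
$$y^\top T_0y=\big(\tfrac12\sqrt{1-2P}+o(1)\big)m^{3/2}.$$

Batches that are not good contribute a nonnegative amount to $\mathbb E\,y^\top T_0y$. By (19), they contribute $o(1+\sigma^2)$ to $\mathbb E\|T_0\|^2$. Equation (20) now gives $4(\gamma-1)\sigma^2\le1-2P+2P^2+o(1)$, and then
$$\chi\ge\Big(\sqrt{\frac{1-2P}{1-2P+2P^2}}-o(1)\Big)\sqrt{m(\gamma-1)}. \tag{22}$$

For the stated $\rho$, all large $m$ and all small $\lambda$, (21) gives $\rho\chi<\gamma$ under SLN and (22) gives $\rho\chi>\gamma$ under PLN. Theorem 1 completes the proof. ∎
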